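\documentclass[12pt,draftcls,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Regional and Global D-stability of Monotone Systems via Max-separable Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feyzmahdavian, Besselink and Johansson proved that, near the origin, asymptotic stability of a monotone system on the positive orthant is equivalent both to D-stability and to the existence of a max-separable Lyapunov function. We determine how far from the origin these properties extend. For continuous vector fields and componentwise scalings that may be discontinuous, a neighborhood of a state is attracted to the origin under every scaling if and only if the state is interior to a sublevel box of a max-separable Lyapunov function. One explicit family of scalings, independent of the system, is the worst case. We derive necessary and sufficient conditions for global D-stability, without homogeneity assumptions, for this class of scalings and, when the vector field is locally Lipschitz, for locally Lipschitz and smooth diagonal scalings. For polynomial monotone systems, each of these global properties is equivalent to the existence of a single radially unbounded max-separable Lyapunov function.
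\end{abstract}

\section{Introduction}

In many models of epidemics, populations and reaction networks, an increase in one state variable can only raise the growth rates of the others. Such systems are called monotone \cite{Smith}. They also serve as comparison systems for large networks \cite{RKW}. The relative speeds of their components are often poorly known. Stability that persists when each component of the vector field is rescaled separately is called D-stability.

For monotone \emph{linear} systems, asymptotic stability, D-stability and the existence of a weighted max-norm Lyapunov function are equivalent, and all three are global. Feyzmahdavian, Besselink and Johansson \cite[Theorem~1]{FBJ}, building on a construction of Dirr, Ito, Rantzer and R\"uffer \cite{Dirr}, extended this equivalence to monotone \emph{nonlinear} systems. Their theorem is local. It supplies a box of initial states that is attracted under every scaling, but it does not say which states outside the box have this property.

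The global question has been answered for special classes. Global asymptotic stability implies global D-stability for homogeneous and sub-homogeneous systems, and for planar systems under an additional assumption \cite{MV,BMV,BMW}. A globally asymptotically stable monotone system need not have a global max-separable Lyapunov function \cite{Dirr}. Sufficient conditions for one follow from contraction \cite{Coogan}, and the analogous existence problem for monotone gain operators in finite dimensions is solved in \cite{Kawan}. Devane and Lestas \cite{DL} used arbitrarily large points at which the vector field is nonpositive to prove global stability under delays. To our knowledge, no necessary and sufficient condition for global or regional D-stability of general monotone systems is available.

This paper provides such conditions. Locally, the step from D-stability to a Lyapunov function needs only the identity scaling. Away from the origin this step is the main difficulty, because a destabilizing scaling must be constructed whenever the Lyapunov function fails to exist. There are four contributions.

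First, we extend \cite[Theorem~1]{FBJ} from the origin to an arbitrary state. Max-separable Lyapunov functions certify exactly the interior of the set of states attracted under all scalings. The vector field need only be continuous, and the scalings may be discontinuous.

Second, we characterize global D-stability for these scalings. It is equivalent to a sign condition on the vector field, to the existence of a smooth common Lyapunov function, and to global attractivity under one fixed scaling.

Third, for locally Lipschitz vector fields, we characterize global D-stability under locally Lipschitz scalings. It can be tested with smooth diagonal scalings, or with constant gains if the overshoot is required to be bounded uniformly in the gains.

Fourth, we relate these properties to the existence of a single global max-separable Lyapunov function. The notions differ in general and coincide for polynomial systems.

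Section~\ref{sec:pre} fixes the setting. Sections~\ref{sec:reg} and~\ref{sec:glob} contain the regional and the global results. Section~\ref{sec:app} treats irreducible and polynomial systems, and Section~\ref{sec:con} concludes. The theorems are proved in the Appendix.

\textit{Notation.} Let $\R_+=[0,\infty)$ and $\Ical_n=\{1,\dots,n\}$. Inequalities between vectors, strict or not, hold in every component. We write $[a,b]=\{x\mid a\le x\le b\}$ and $x\wedge y$ for the componentwise minimum. The unit vectors are $e_i$, and $\ones=\sum_ie_i$. Interiors and neighborhoods are relative to $\R^n_+$. A function of class $\mathcal K$ is continuous, strictly increasing and zero at zero.

\section{Problem Statement and Preliminaries}\label{sec:pre}

We study the system
\begin{equation}\label{sys}
\dot x=f(x),\qquad x\in\R^n_+,
\end{equation}
under the following standing assumption.

\begin{assumption}\label{ass}
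The map $f:\R^n_+\to\R^n$ is continuous, $f(0)=0$, and the Kamke condition holds:
\begin{equation}\label{kamke}
x'\le x,\quad x'_i=x_i\quad\Rightarrow\quad f_i(x')\le f_i(x).
\end{equation}
\end{assumption}

\subsection{Preliminaries on Monotone Systems}

An equilibrium is a zero of $f$. Condition \eqref{kamke} gives
\begin{equation}\label{axis}
f_i(x)\ge f_i(x_ie_i),
\end{equation}
so $f_i(x)\ge0$ when $x_i=0$. Define
\begin{align*}
\Omega&=\{w\in\R^n_+\mid f(w)<0\},\\
\Omega_0&=\{w\in\Omega\mid [0,w]\text{ contains no nonzero equilibrium}\},\\
\Dcal&=\{x\in\R^n_+\mid x<w\text{ for some }w\in\Omega_0\},\\
\Scal(c)&=\{x\in\R^n_+\mid f_i(x)\ge0\text{ for every $i$ with }x_i>c_i\},\qquad c\in\R^n_+.
\end{align*}
The set $\Omega$ is open and consists of positive vectors. By \eqref{kamke}, it is closed under $\wedge$. Note also that $c\in\Scal(c)$ and $\Scal(0)=\{x\mid f(x)\ge0\}$.

For locally Lipschitz vector fields we use the comparison principle.

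\begin{proposition}[\cite{Smith,Walter}]\label{comp}
Let $g:\R^m_+\to\R^m$ be locally Lipschitz, satisfy \eqref{kamke}, and have $g(0)\ge0$. If two $C^1$ curves satisfy $\dot z\le g(z)$, $\dot x\ge g(x)$ and $z(0)\le x(0)$, then $z(t)\le x(t)$ while both are defined. The solution of $\dot x=g(x)$ from $p$ is nondecreasing if $g(p)\ge0$ and nonincreasing if $g(p)\le0$. In either case, if it is bounded, it converges to a zero of $g$.
\end{proposition}

\subsection{Preliminaries on Max-separable Lyapunov Functions}

For $V(x)=\max_iV_i(x_i)$ with $C^1$ components, put $\Jcal(x)=\{j\mid V_j(x_j)=V(x)\}$. The Dini derivative of $V$ along $f$ is
\[
D^+V(x)=\max_{j\in\Jcal(x)}V_j'(x_j)f_j(x).
\]

\begin{definition}
Let $\Xcal=[0,w]$ with $w>0$, or $\Xcal=\R^n_+$. We call $V$ a \emph{max-separable Lyapunov function on} $\Xcal$ if the following hold. Each $V_i$ is $C^1$ and positive definite, with $V_i(w_i)=1$ in the first case and $V_i(r)\to\infty$ as $r\to\infty$ in the second. For some continuous positive definite $\mu$,
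\begin{equation}\label{decay}
D^+V(x)\le-\mu(V(x)),\qquad x\in\Xcal.
\end{equation}
\end{definition}

The normalization makes $[0,w]$ a sublevel set of $V$.

\begin{definition}
A \emph{decay path} is a map $\rho$ from $[0,1]$ or $\R_+$ into $\R^n_+$ such that $f(\rho(s))<0$ for $s>0$, each $\rho_i$ is of class $\mathcal K$, and each $\rho_i^{-1}$ is $C^1$ with positive derivative away from zero.
\end{definition}

\subsection{Preliminaries on D-stability}

\begin{definition}
A \emph{scaling} is a family $\psi$ of functions $\psi_i:\R_+\times\R\to\R$, $i\in\Ical_n$, such that $\psi_i(r,u)$ is continuous in $r$, vanishes at $u=0$, and is strictly increasing in $u$ for each $r>0$.
\end{definition}

Apart from continuity in $r$, these are the conditions stated in \cite[Theorem~1]{FBJ}, where the proof refers to Lipschitz $\psi$. A \emph{smooth diagonal scaling} has the form $\psi_i(r,u)=d_i(r)u$ with $d_i$ smooth and positive on $\R_+$. If the $d_i$ are constant, we speak of a \emph{constant gain} $\Delta=\operatorname{diag}(d_i)$.

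The scaled system is
\begin{equation}\label{scaled}
\dot x_i=\psi_i(x_i,f_i(x)),\qquad i\in\Ical_n.
\end{equation}
Jumps of $\psi_i$ are filled in, as is customary for relay nonlinearities \cite{YLG}. Let $\psi_i^-$ and $\psi_i^+$ be the left and right limits of $\psi_i$ in $u$. A \emph{solution} of \eqref{scaled} is a maximally continued, locally absolutely continuous curve in $\R^n_+$ such that, almost everywhere,
\begin{equation}\label{incl}
\psi_i^-(x_i,f_i(x))\le\dot x_i\le\psi_i^+(x_i,f_i(x)),\qquad i\in\Ical_n.
\end{equation}
For continuous $\psi$ this is the classical notion. Stability refers to all solutions, and convergence includes existence for all $t\ge0$. The set of states from which all solutions converge to the origin is denoted by $\Acal_\psi$.

Monotonicity in $u$ and continuity in $r$ make $\psi_i^+$ upper and $\psi_i^-$ lower semicontinuous. Moreover,
\begin{equation}\label{neg}
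\psi_i^+(r,u)<0\qquad\text{for }r>0,\ u<0.
\end{equation}
By the semicontinuity, the viability theorem applies to \eqref{incl}.

\begin{proposition}[{\cite[Section~3.3]{Aubin}}]\label{viab}
Let $K\subset\R^m$ be locally compact, and let $F$ be an upper semicontinuous set-valued map on $K$ with nonempty compact convex values. Suppose that each $x\in K$ admits $v\in F(x)$ with $\operatorname{dist}(x+hv,K)=o(h)$ as $h\to0^+$. Then from each point of $K$ there is a solution of $\dot x\in F(x)$ in $K$ that either exists for all $t\ge0$ or lies in no compact subset of $K$.
\end{proposition}

If $f(p)\ge0$, the hypothesis holds for \eqref{incl} on $K=p+\R^n_+$, since $f_i(x)\ge0$ whenever $x\ge p$ and $x_i=p_i$. Taking $p=0$ shows that solutions exist. Taking $p\ne0$ gives, for every scaling,
\begin{equation}\label{block}
p\ne0,\quad f(p)\ge0,\quad x\ge p\quad\Rightarrow\quad x\notin\Acal_\psi.
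\end{equation}

\subsection{Main Goals}

We aim $(i)$ to identify the interior of $\bigcap_\psi\Acal_\psi$, and $(ii)$ to decide when the origin is globally asymptotically stable for all scalings in each of the classes above.

\section{Regional D-stability of monotone systems}\label{sec:reg}

For $\eps>0$, define the scaling
\begin{equation}\label{test}
\psi^\eps_i(r,u)=\begin{cases}(1+r)^2(1+u),&u>0,\\ \eps u/(1-u),&u\le0.\end{cases}
\end{equation}
It lets components rise quickly and fall only at speed less than $\eps$. Our main result is the following.

\begin{theorem}\label{T1}
Let Assumption~\ref{ass} hold and let $b\in\R^n_+$. The following are equivalent.
\begin{enumerate}
\item $b\in\Dcal$. That is, some $w>b$ has $f(w)<0$ and no nonzero equilibrium in $[0,w]$.
\item There is a max-separable Lyapunov function on a box $[0,w]$ with $w>b$.
\item There is a decay path $\rho$ on $[0,1]$ with $\rho(1)>b$.
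\item There is $y>b$ such that, for every scaling $\psi$, the origin of \eqref{scaled} is stable and $[0,y]\subset\Acal_\psi$.
\item There are $\eps>0$ and $y>b+n\eps\ones$ with $y\in\Acal_{\psi^\eps}$.
\end{enumerate}
For $b=0$, these statements are also equivalent to asymptotic stability of the origin for \eqref{sys}. Furthermore,
\begin{equation}\label{region}
\Dcal=\operatorname{int}\bigcap_{\psi}\Acal_\psi=\operatorname{int}\bigcap_{\eps>0}\Acal_{\psi^\eps}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

The equivalence in \cite[Theorem~1]{FBJ} is the case $b=0$ with Lipschitz data. Identity \eqref{region} shows that, boundary points aside, no method can certify more states against all scalings than max-separable Lyapunov functions do.

\begin{example}
For $f(x)=(-5x_1+x_1x_2^2,\ x_1-2x_2^2)$, the box $[0,4]\times[0,2]$ is certified in \cite[Example~1]{FBJ}. Here $\Omega=\{x\mid 0<x_1<2x_2^2<10\}$, and the only nonzero equilibrium is $(10,\sqrt5)$. The exact region is therefore $\Dcal=[0,10)\times[0,\sqrt5)$. The region need not be a box: the planar system with $f_i(x)=x_i(x_1x_2-1)$ has $\Dcal=\{x\mid x_1x_2<1\}$.
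\end{example}

\begin{remark}
The equivalence $2)\Leftrightarrow3)$ is taken from \cite{FBJ}. For Lipschitz data, $1)\Rightarrow2)\Rightarrow4)$ is essentially contained in the proofs there, which use \cite{Dirr}. Points of $\Omega$ near an asymptotically stable origin were obtained in \cite{RKW} by a topological argument. The main new assertion is the converse $5)\Rightarrow1)$.
\end{remark}

\section{Global D-stability of monotone systems}\label{sec:glob}

We begin with the full class of scalings.

\begin{theorem}\label{T2}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item The origin is the only equilibrium, and for each $b\in\R^n_+$ there is $w\ge b$ with $f(w)<0$.
\item There is a smooth, positive definite, radially unbounded $W:\R^n_+\to\R_+$ such that, for all $x\ne0$ and $i\in\Ical_n$,
\[
\nabla W(x)\ge0,\qquad\nabla W(x)\ne0,\qquad \frac{\partial W}{\partial x_i}(x)>0\ \Rightarrow\ f_i(x)<0.
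\]
\item The origin of \eqref{scaled} is globally asymptotically stable for every scaling.
\item All solutions of \eqref{scaled} converge to the origin for the single scaling $\psi^1$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

For regular scalings, the strict inequality in statement 1) is replaced by a weak one.

\begin{theorem}\label{T3}
Let Assumption~\ref{ass} hold with $f$ locally Lipschitz. The following are equivalent.
\begin{enumerate}
\item The origin is the only equilibrium, and for each $b\in\R^n_+$ there is $w\ge b$ with $f(w)\le0$.
\item The origin of \eqref{scaled} is globally asymptotically stable for every locally Lipschitz scaling.
\item The origin of \eqref{scaled} is globally asymptotically stable for every smooth diagonal scaling.
\item The origin is the only equilibrium, and for each initial state the solutions of $\dot x=\Delta f(x)$ are bounded uniformly over all constant gains $\Delta$.
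\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

The proof that 3) implies 1) uses unbounded gains to cause finite escape. Statement 4) shows that the same obstruction is already visible with constant gains, as an arbitrarily large overshoot.

Under the conditions of Theorem~\ref{T2}, max-separable Lyapunov functions exist on arbitrarily large boxes. Having one function on the whole orthant is a stronger property, which scalings also detect.

\begin{theorem}\label{T4}
Under Assumption~\ref{ass}, the following are equivalent.
\begin{enumerate}
\item The origin is the only equilibrium, and $\Scal(c)$ is bounded for each $c\in\R^n_+$.
\item There is a max-separable Lyapunov function on $\R^n_+$.
\item For some smooth diagonal scaling, the origin of \eqref{scaled} is globally asymptotically stable and, for each $t>0$, the values $x(t)$ of all solutions form a bounded set.
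\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~D.
\end{IEEEproof}

\begin{remark}
Boundedness of $\Scal(c)$ is a vector-field version of the $\oplus$-MBI property, by which Kawan \cite{Kawan} characterizes paths of strict decay for monotone operators in finite dimensions. Thus $1)\Leftrightarrow2)$ is an analogue of his result. The new part of Theorem~\ref{T4} is the link with scalings.
\end{remark}

The conditions of Theorem~\ref{T4} imply those of Theorem~\ref{T2}. For locally Lipschitz $f$, these imply the conditions of Theorem~\ref{T3}, which in turn imply global asymptotic stability. None of the three implications can be reversed.

\begin{example}\label{ex:gap}
Let $n=2$ and $f_1(x)=-x_1$. In each case below the origin is the only equilibrium.

(a) Let $f_2(x)=x_2(x_1-1)$, a system used for another purpose in \cite{AKP}. Direct integration shows that the origin is globally asymptotically stable for every constant gain. However, $f_2(w)>0$ for all $w\ge(2,1)$, so the conditions of Theorem~\ref{T3} fail.

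(b) Let $f_2(x)=x_2\min\{x_1-1,0\}$. Then $f\le0$ everywhere, while $w_1<1$ on $\Omega$. The conditions of Theorem~\ref{T3} hold and those of Theorem~\ref{T2} fail. In particular, \eqref{region} would be false if only locally Lipschitz scalings were admitted.

(c) Let $f_2(x)=x_1-x_2\sin^2x_2-x_2/(1+x_2)$. For every integer $k\ge1$, we have $(k+\frac12)\pi\ones\in\Omega$ and $(1,k\pi)\in\Scal(e_1)$. The conditions of Theorem~\ref{T2} hold and those of Theorem~\ref{T4} fail.
\end{example}

\section{Applications of the main results}\label{sec:app}

\subsection{Irreducible monotone systems}

For irreducible systems with arbitrarily large invariant boxes, constant gains alone determine the region $\Dcal$. Several equilibria are allowed.

\begin{corollary}\label{C1}
Let Assumption~\ref{ass} hold. Suppose that $f$ is $C^1$, that its Jacobian is irreducible at every $x>0$, and that for each $b$ there is $w\ge b$ with $f(w)\le0$. Then
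\[
\Dcal=\operatorname{int}\bigcap_{\Delta}\Acal_\Delta,
\]
where $\Delta$ ranges over the constant gains.
\end{corollary}

\begin{IEEEproof}
We use the following consequence of irreducibility.

$(*)$ If $0<x'\le x$ and $E=\{i\mid x'_i=x_i\}$ is neither empty nor $\Ical_n$, then $f_i(x')<f_i(x)$ for some $i\in E$.

Indeed, at the midpoint of the two vectors there are $i\in E$ and $j\notin E$ with $\partial f_i/\partial x_j>0$. All off-diagonal derivatives are nonnegative, so integration along the segment proves $(*)$.

The inclusion $\subset$ follows from \eqref{region}. Let $b$ belong to the right-hand side, and choose $b<c<c'<y$ with $y\in\bigcap_\Delta\Acal_\Delta$. Apply Lemma~\ref{L5} of the Appendix to $c$ and to $c'$. By its part (b), the resulting curves $z,z'$ are bounded, and their limits satisfy $\bar c\le\bar c'$. By its part (c) and \eqref{block}, no value of $z$ or $z'$ lies above a nonzero $p$ with $f(p)\ge0$.

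Let $E=\{i\mid\bar c_i=\bar c_i'\}$, and let $N$ be the index set that Lemma~\ref{L5} gives for $c$. For $i\in E$ we have $\bar c_i\ge c'_i>c_i$. Hence $i\in N$ and $f_i(\bar c)=0\ge f_i(\bar c')$. By $(*)$, $E$ is empty or equal to $\Ical_n$. In the latter case $N=\Ical_n$, so $f(z(0))\ge0$ with $z(0)>0$, which was excluded.

Thus $\bar c<\bar c'$, so $z'(t)\ge\bar c$ for large $t$, and $[0,\bar c]$ contains no nonzero equilibrium. In particular, $f(\bar c)\le0$ and $f(\bar c)\ne0$. Starting at $\bar c$, slightly lower all coordinates in which $f$ is negative. These components of $f$ stay negative, and the others stay nonpositive. By $(*)$, one more becomes negative unless all already are. Repeating this gives $w\in\Omega$ with $b<w\le\bar c$. Hence $b\in\Dcal$.
\end{IEEEproof}

\subsection{Polynomial monotone systems}

\begin{corollary}\label{C2}
Let Assumption~\ref{ass} hold with $f$ polynomial. Then all statements in Theorems~\ref{T2}, \ref{T3} and~\ref{T4} are equivalent. If $f$ has rational coefficients, it is decidable whether they hold.
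\end{corollary}

\begin{IEEEproof}
It suffices to derive statement 2) of Theorem~\ref{T4} from statement 1) of Theorem~\ref{T3}. Given $b$, choose $w>b$ with $f(w)\le0$. By Proposition~\ref{comp}, the solution $x$ of \eqref{sys} from $w$ is nonincreasing and tends to zero. Each $\dot x_i$ is analytic, nonpositive and not identically zero, so it is negative for all small $t>0$. Thus $\Omega$ contains a point above $b$.

By semialgebraic choice and the monotonicity theorem \cite[Chapters~3 and~6]{vdD}, there is a semialgebraic curve $r\mapsto w(r)\in\Omega$ with $w(r)\ge r\ones$ whose components are continuous and increasing on some $[r_0,\infty)$. Join $w(r_0)$ to the origin by Lemma~\ref{L2}. Lemmas~\ref{L3} and~\ref{L1} then give the required function.

Statement 1) of Theorem~\ref{T3} is a first-order sentence over the reals, so it is decidable by Tarski's theorem.
\end{IEEEproof}

\begin{remark}
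Suppose instead that $f$ is sub-homogeneous, meaning $f(\lambda x)\le\lambda^pf(x)$ for all $x$ and all $\lambda\ge1$. If the origin is globally asymptotically stable, Theorem~\ref{T1} gives $w\in\Omega$, and then $\lambda w\in\Omega$ for all $\lambda\ge1$. Theorem~\ref{T2} therefore yields global D-stability, which was shown for diagonal scalings in \cite{BMW}.
\end{remark}

\section{Conclusions}\label{sec:con}

For monotone systems on the positive orthant, max-separable Lyapunov functions describe exactly the interior of the region attracted under all scalings, discontinuous ones included. We also obtained necessary and sufficient conditions for global D-stability under general scalings and, for locally Lipschitz systems, under regular ones. We have not classified the boundary points of $\Dcal$. For the regional problem with regular scalings only, our answer is limited to the systems of Corollary~\ref{C1}.

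\appendix

We first establish five lemmas. The first three construct Lyapunov functions, and the last two are used to construct solutions that do not converge. Lemma~\ref{L1} and its proof follow \cite{FBJ}.

\begin{lemma}\label{L1}
The relation $V_i=\rho_i^{-1}$ matches max-separable Lyapunov functions on $[0,w]$ with decay paths on $[0,1]$ ending at $w$. It matches those on $\R^n_+$ with decay paths on $\R_+$ whose components are all unbounded. In both cases,
\begin{equation}\label{face}
x_j=\rho_j(s),\qquad f_j(x)\le f_j(\rho(s))\qquad\text{for }s=V(x),\ j\in\Jcal(x).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Given $\rho$, we have $x\le\rho(V(x))$ with equality in the components $j\in\Jcal(x)$. Thus \eqref{kamke} gives \eqref{face}, and \eqref{decay} holds with $\mu(s)=\min_iV_i'(\rho_i(s))|f_i(\rho(s))|$.

Given $V$, inequality \eqref{decay} at $x=re_i$ shows that $V_i'(r)\ne0$ for $r>0$. Since $V_i$ is positive definite, $V_i'(r)>0$, and we can put $\rho_i=V_i^{-1}$. As $\Jcal(\rho(s))=\Ical_n$, \eqref{decay} gives $f(\rho(s))<0$ for $s>0$.
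\end{IEEEproof}

\begin{lemma}\label{L2}
Let $w\in\Omega$ and $0\le c\le w$. There is a continuous nonincreasing curve $\R_+\to\Omega\cap[c,w]$ that starts at $w$ and converges to a point $z\in\Scal(c)$. If $c=0$, then $z$ is an equilibrium.
\end{lemma}

\begin{IEEEproof}
Treat the indices cyclically, one per unit of time. Let $x\in\Omega\cap[c,w]$ be the current point and $i$ the current index. Write $x[r]$ for $x$ with its $i$th component replaced by $r$. Let $\ell$ be the largest $r\in[c_i,x_i]$ for which $r=c_i$ or $f_i(x[r])\ge0$. Move linearly from $x$ to $x[(x_i+\ell)/2]$. On this segment $f_i<0$, and the other components of $f$ do not increase. The curve therefore stays in $\Omega\cap[c,w]$ and converges to some $z$ with $f(z)\le0$.

The step lengths tend to zero, so the points $x[\ell]$ also tend to $z$. If $z_i>c_i$, then $\ell>c_i$ in all late steps with index $i$, and hence $f_i(z)\ge0$. Thus $z\in\Scal(c)$. For $c=0$ this means $f(z)\ge0$, so $f(z)=0$.
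\end{IEEEproof}

\begin{lemma}\label{L3}
Let $\sigma:\R\to\Omega$ be continuous and nondecreasing, with $\sigma(t)\to0$ as $t\to-\infty$. Suppose that no component is eventually constant as $t\to\infty$. Then there is a decay path on $\R_+$ whose components have the same limits at $+\infty$, finite or not, as those of $\sigma$.
\end{lemma}

\begin{IEEEproof}
Choose a continuous $\eta$ with $0<\eta(t)\le e^{-|t|}$ such that all points within max-norm distance $\eta(t)$ of $\sigma(t)$ lie in $\Omega$. Partition $\R$ into intervals $[t_k,t_{k+1}]$, $k\in\mathbb Z$, on which each $\sigma_i$ varies by less than $\eta_k/2$, where $\eta_k$ is the minimum of $\eta$ on the interval.

Fix $i$. The function $\sigma_i$ is positive, tends to zero at $-\infty$ and is not eventually constant. Hence the nondecreasing sequence $\sigma_i(t_k)$ takes each value finitely often. It can be made strictly increasing by changing its $k$th term by less than $\min\{\eta_{k-1},\eta_k\}/2$. Interpolate the new values by a $C^1$ function $\tilde\sigma_i$ with positive derivative. Then $|\tilde\sigma_i-\sigma_i|<\eta$, so $\tilde\sigma$ lies in $\Omega$ and has the same limits as $\sigma$.

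Put $\kappa(t)=e^t\min\{1,\tilde\sigma_1'(t),\dots,\tilde\sigma_n'(t)\}$ for $t\le0$, and $\kappa(t)=\kappa(0)$ for $t>0$. The function $\phi(t)=\int_{-\infty}^t\kappa$ maps $\R$ increasingly onto $(0,\infty)$. Define $\rho=\tilde\sigma\circ\phi^{-1}$ and $\rho(0)=0$. The derivative of $\rho_i^{-1}$ at $\tilde\sigma_i(t)$ is $\kappa(t)/\tilde\sigma_i'(t)$. It is positive, continuous, and tends to zero as $t\to-\infty$. Thus $\rho_i^{-1}$ is $C^1$ up to zero.
\end{IEEEproof}

Let $\theta(r)=r/(1+r)$, applied componentwise to vectors.

\begin{lemma}\label{L4}
Let $c\in\R^n_+$. Suppose that the origin is an isolated equilibrium and that no $w\in\Omega_0$ satisfies $w\ge c$. Then there are $T\in(0,n]$ and a nondecreasing curve $\gamma:[0,T)\to\Scal(c)$ with $\gamma(0)=c$ such that each $\theta\circ\gamma_i$ is $1$-Lipschitz. Moreover, either $\gamma$ is unbounded or $\gamma(T^-)\ge x^*$ for a nonzero equilibrium $x^*$.
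\end{lemma}

\begin{IEEEproof}
For $h>0$, construct a polygon $\xi^h$ in $[0,1]^n$ starting at $\theta(c)$. Write $x^h=\theta^{-1}(\xi^h)$ while $\xi^h<\ones$. At a vertex where $f(x^h)<0$, stop. Otherwise choose $i$ with $f_i(x^h)\ge0$ and raise $\xi^h_i$ at unit speed for time $h$, stopping for good if it reaches $1$. The sum of the coordinates grows at unit speed, so the construction stops by time $n$. Extend $\xi^h$ constantly to $[0,n]$.

By the Arzel\`a--Ascoli theorem, $\xi^h$ converges uniformly to some $\xi$ along a sequence $h\to0$. The components of $\xi$ are nondecreasing and $1$-Lipschitz. Let $T$ be the first time at which one of them equals $1$, with $T=n$ if there is no such time. Put $\gamma=\theta^{-1}(\xi)$ on $[0,T)$.

Suppose that $t<T$ and $\gamma_i(t)>c_i$. For small $h$, a step in direction $i$ has begun before time $t$. Let $t_h$ be the starting time of the last such step. Then
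\[
f_i(x^h(t_h))\ge0,\qquad x^h(t_h)\le x^h(t),\qquad \xi_i^h(t)-\xi_i^h(t_h)\le h.
\]
By \eqref{kamke}, $f_i\ge0$ at the point obtained from $x^h(t)$ by replacing its $i$th component with $x_i^h(t_h)$. These points tend to $\gamma(t)$, so $f_i(\gamma(t))\ge0$. Thus $\gamma(t)\in\Scal(c)$.

If $\gamma$ is bounded, then $T=n$ and $\xi(n)<\ones$. For small $h$, the construction has then stopped at a point $w^h\in\Omega$ with $w^h\ge c$, and $w^h\to\gamma(T^-)$. Since $w^h\notin\Omega_0$, each box $[0,w^h]$ contains a nonzero equilibrium. A limit point $x^*$ of these equilibria satisfies $x^*\le\gamma(T^-)$. It is nonzero because the origin is isolated.
\end{IEEEproof}

The next lemma adds one index at a time, each on a slower time scale. The order of selection is modeled on the least-element algorithms of Chandrasekaran \cite{Chand} and Tamir \cite{Tamir} for complementarity problems.

\begin{lemma}\label{L5}
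Let $f$ be locally Lipschitz and $0\le c<y$. There are a set $N\subset\Ical_n$, a diagonal matrix $\Delta^0$ whose diagonal entries are positive on $N$ and zero elsewhere, and a nondecreasing maximal solution $z:[0,t^*)\to\R^n_+$ of $\dot z=\Delta^0f(z)$ such that:
\begin{enumerate}
\item[(a)] $z(0)\ge c$, and $z_j(t)=c_j$ and $f_j(z(t))\le0$ for all $t$ and all $j\notin N$;
\item[(b)] $z(t)\le w$ for all $t$ and every $w\ge c$ with $f(w)\le0$;
\item[(c)] for each $t<t^*$ there is a constant gain $\Delta$ for which the solution of $\dot x=\Delta f(x)$ from $y$ escapes in finite time or attains a value $\ge z(t)$.
\end{enumerate}
If $z$ is bounded, its limit $\bar c$ is the least $w\ge c$ with $f(w)\le0$, and $f_i(\bar c)=0$ for $i\in N$.
\end{lemma}

\begin{IEEEproof}
Let $x$ denote the solution of $\dot x=\Delta f(x)$ from $y$. Let $M$ bound $|f_j(re_j)|$ for all $j$ and $r\in[0,y_j]$. By \eqref{axis}, $\dot x_j\ge-\Delta_{jj}M$ whenever $x_j\le y_j$. Hence
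\begin{equation}\label{slow}
x_j(t)\ge y_j-\Delta_{jj}Mt,
\end{equation}
whatever the other gains are.

We construct $N$, $\Delta^0$, a nondecreasing $z$ and a time $T$ inductively. We maintain $z(0)\ge c$, $z_j\equiv c_j$ for $j\notin N$, property (b), and the following property.

(H) If $t<t^*$, if $\Delta$ agrees with $\Delta^0$ on $N$, and if $x$ exists and satisfies $x_j\ge c_j$ for all $j\notin N$ on $[0,T+t]$, then $x(T+t)\ge z(t)$.

All of these hold for $N=\emptyset$, $z\equiv c$ and $T=0$. Suppose that $f_k(z(t_1))>0$ for some $k\notin N$ and $t_1<t^*$. Put $\tilde T=T+t_1$ and $\tilde N=N\cup\{k\}$. Choose $\Delta^0_{kk}>0$ so small that \eqref{slow} guarantees $x_k\ge c_k$ on $[0,\tilde T]$. Let $\tilde z$ solve $\dot{\tilde z}=\Delta^0f(\tilde z)$, with the new matrix, from $z(t_1)$. This vector field is nonnegative at $z(t_1)$. By Proposition~\ref{comp}, $\tilde z$ is nondecreasing and satisfies (b).

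Under the hypotheses of (H) for the new data, (H) for the old data gives $x(\tilde T)\ge\tilde z(0)$. Since $x_j\ge c_j$ outside $\tilde N$, the components $i\in\tilde N$ satisfy
\[
\dot x_i\ge\Delta^0_{ii}f_i(x_{\tilde N},c_{\Ical_n\setminus\tilde N}).
\]
Proposition~\ref{comp} for this subsystem gives $x(\tilde T+t)\ge\tilde z(t)$, which is (H) for the new data.

After at most $n$ steps no such $k$ exists, and (a) holds. Property (c) follows from (H) by choosing the gains outside $N$ small in \eqref{slow}. If $z$ is bounded, its limit satisfies $\Delta^0f(\bar c)=0$. Together with (a) and (b), this proves the last assertion.
\end{IEEEproof}

\subsection*{A. Proof of Theorem~\ref{T1}}

Lemma~\ref{L1} gives $2)\Leftrightarrow3)$. We prove $1)\Rightarrow3)\Rightarrow4)\Rightarrow5)\Rightarrow1)$.

$1)\Rightarrow3)$: Let $w\in\Omega_0$ with $w>b$. The curve of Lemma~\ref{L2} with $c=0$ tends to an equilibrium in $[0,w]$, hence to zero. Reverse its direction to define $\sigma$ on $(-\infty,0]$. For $t>0$, put $\sigma(t)=w+\eta\theta(t)\ones$, with $\eta>0$ small enough that these points lie in $\Omega$. Lemma~\ref{L3} gives a decay path that eventually exceeds $b$. Truncate it and rescale its parameter.

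$3)\Rightarrow4)$: Let $V$ correspond to $\rho$, and choose $s_0<1$ with $y=\rho(s_0)>b$. Fix a scaling and a solution $x$ starting in $[0,y]$. While $x$ stays in $[0,\rho(1)]$, the function $s(t)=V(x(t))$ is locally absolutely continuous. For almost every $t$, $\dot s=V_j'(x_j)\dot x_j$ for $j\in\Jcal(x)$. By \eqref{incl} and \eqref{face}, almost everywhere on $\{s>0\}$,
\[
\dot s\le\max_i V_i'(\rho_i(s))\,\psi_i^+\bigl(\rho_i(s),f_i(\rho(s))\bigr).
\]
The right-hand side is upper semicontinuous on $(0,1]$, and negative by \eqref{neg}. It therefore has a negative maximum on each compact subinterval. Hence $s$ is nonincreasing, the solution stays in $[0,y]$ and exists for all time, and $s(t)\to0$. This proves stability and $[0,y]\subset\Acal_\psi$.

$4)\Rightarrow5)$: Choose $\eps$ with $y>b+n\eps\ones$.

$5)\Rightarrow1)$: Let $\eps$ and $y$ be as in 5), and suppose that $b\notin\Dcal$. Choose $c$ with
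\[
b<c<y-n\eps\ones.
\]
No $w\in\Omega_0$ satisfies $w\ge c$. By \eqref{block}, $[0,y]$ contains no nonzero equilibrium, so the origin is isolated. Let $\gamma$ and $T$ be given by Lemma~\ref{L4}, and consider the locally compact set
\[
K=\{(t,x)\mid0\le t<T,\ x\ge\gamma(t),\ x\ge y-\eps t\ones\}.
\]
It contains $(0,y)$. We verify the hypothesis of Proposition~\ref{viab} for \eqref{incl} with $\psi=\psi^\eps$, augmented by $\dot t=1$.

At $(t,x)\in K$, take $v_i=\psi_i^+(x_i,f_i(x))$. By \eqref{test}, $v_i>-\eps$, so $x+hv\ge y-\eps(t+h)\ones$. If $x_i>\gamma_i(t)$, then $x_i+hv_i\ge\gamma_i(t+h)$ for small $h$, by continuity. If $x_i=\gamma_i(t)$, then $\gamma_i(t)\ge y_i-n\eps>c_i$. Since $\gamma(t)\in\Scal(c)$, condition \eqref{kamke} gives
\[
f_i(x)\ge f_i(\gamma(t))\ge0.
\]
Consequently $v_i\ge(1+x_i)^2=1/\theta'(x_i)$, and
\[
\gamma_i(t+h)\le\theta^{-1}(\theta(x_i)+h)\le x_i+hv_i+o(h).
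\]
This verifies the hypothesis.

We obtain a solution $x$ from $y$, with graph in $K$, that is either unbounded or bounded and defined on all of $[0,T)$. The first case contradicts $y\in\Acal_{\psi^\eps}$. In the second case the velocity is bounded, so $x(T^-)$ exists. Moreover $\gamma$ is bounded, so $x(T^-)\ge\gamma(T^-)\ge x^*$ for a nonzero equilibrium $x^*$. By \eqref{block}, the solution has a continuation that does not converge to zero. This is again a contradiction.

\emph{The case $b=0$.} Statement 4) with $\psi_i(r,u)=u$ gives asymptotic stability of \eqref{sys}. Conversely, asymptotic stability and \eqref{block} show that the origin is an isolated point of $\Scal(0)$. If $\Omega_0$ were empty, Lemma~\ref{L4} with $c=0$ would give a continuous nonconstant curve in $\Scal(0)$ starting at the origin, which is impossible. Thus $0\in\Dcal$.

\emph{Identity \eqref{region}.} The set $\Dcal$ is open and lies in every $\Acal_\psi$ by 4). If $b$ is interior to $\bigcap_\eps\Acal_{\psi^\eps}$, this intersection contains some $y>b$. Then 5) holds for small $\eps$, so $b\in\Dcal$. \hfill$\blacksquare$

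\subsection*{B. Proof of Theorem~\ref{T2}}

Statement 1) says that $\Dcal=\R^n_+$. The implication $3)\Rightarrow4)$ is immediate, and $4)\Rightarrow1)$ follows from Theorem~\ref{T1} with $\eps=1$ and $y=b+(n+1)\ones$.

$1)\Rightarrow2)$: Let $\beta$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$, with $\beta'<0$ in between. For $p\in\Omega$, choose $\delta\in(0,1)$ with $[p-\delta\ones,p+\delta\ones]\subset\Omega$, and put
\[
\chi_p(x)=1-\prod_{i}\beta\bigl((x_i-p_i)/\delta\bigr).
\]
Then $\chi_p\ge0$, $\chi_p(0)=0$ and $\nabla\chi_p\ge0$. The $i$th partial derivative is positive exactly when $x<p+\delta\ones$ and $x_i>p_i-\delta$. In that case $\chi_p(x)>0$. Also $f_i(x)<0$ by \eqref{kamke}, because raising each other component $x_j$ to $p_j+\delta$ gives a point of $\Omega$.

Given $x\ne0$, Theorem~\ref{T1} supplies a decay path with $\rho(1)>x$, and a corresponding $V$. The point $p=\rho(V(x))\in\Omega$ satisfies $x\le p$ with equality in some component, so $\nabla\chi_p(x)\ne0$. Thus the open sets $\{\nabla\chi_p\ne0\}$ cover $\R^n_+\setminus\{0\}$. Take a countable subcover, indexed by points $p^k$. Choose $a_k>0$ so small that $\sum_ka_k\chi_{p^k}$ converges uniformly with each of its derivatives. Choose also $q^m\in\Omega$ with $q^m\ge(m+1)\ones$, and set
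\[
W=\sum_ka_k\chi_{p^k}+\sum_{m\ge1}\chi_{q^m}.
\]
The second sum is locally finite, since $\chi_{q^m}=0$ on $[0,m\ones]$. It is radially unbounded, since each term equals $1$ outside a bounded set. So $W$ has all the required properties.

$2)\Rightarrow3)$: Along a solution, almost everywhere on $\{x\ne0\}$,
\[
\frac{d}{dt}W(x)\le\sum_i\frac{\partial W}{\partial x_i}(x)\,\psi_i^+(x_i,f_i(x)).
\]
The right-hand side is upper semicontinuous in $x$. It is negative by \eqref{neg}, because $f_i(x)<0$ forces $x_i>0$. It therefore has a negative maximum on each compact set not containing the origin. Since $W$ is positive definite with compact sublevel sets, the origin is globally asymptotically stable. \hfill$\blacksquare$

\subsection*{C. Proof of Theorem~\ref{T3}}

$1)\Rightarrow2)$ and $1)\Rightarrow4)$: For a locally Lipschitz scaling, the field $g_i(x)=\psi_i(x_i,f_i(x))$ satisfies the hypotheses of Proposition~\ref{comp}. Let $w>0$ and $f(w)\le0$. Then $g(w)\le0$, so $[0,w]$ is forward invariant. As $w$ does not depend on the scaling and can be taken arbitrarily large, this proves 4).

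The scaled solution from $w$ decreases to a zero $p$ of $g$. We have $f_i(p)=0$ if $p_i>0$, and $f_i(p)\ge0$ if $p_i=0$. The solution of \eqref{sys} from $p$ is thus nondecreasing and bounded by $w$. It converges to an equilibrium, so $p=0$. By comparison, all scaled solutions from $[0,w]$ converge to zero, uniformly in the initial state. Together with continuous dependence on bounded time intervals, this also gives stability. Hence 2) holds.

$2)\Rightarrow3)$ is immediate.

$4)\Rightarrow1)$: Apply Lemma~\ref{L5} with $c=b$ and $y=b+\ones$. By (c) and the uniform bound, $z$ is bounded. Its limit is the required $w$.

$3)\Rightarrow1)$: There is clearly no nonzero equilibrium. Suppose that no $w\ge b$ has $f(w)\le0$. Then the curve $z$ of Lemma~\ref{L5}, with $c=b$ and $y=b+\ones$, is unbounded. Let $I\subset N$ be the nonempty set of its unbounded components, and put $m_j=\sup_tz_j(t)$ for $j\notin I$. Let $\lambda:[0,1)\to[0,t^*)$ be an increasing $C^1$ bijection, and put $\zeta=z\circ\lambda$.

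For $i\in I$ we have $\zeta_i(s)\to\infty$ as $s\to1$. So $\lambda'$ is bounded on $\{s\mid\zeta_i(s)\le r\}$ for each $r$. We can therefore choose a smooth $d_i>0$ with $d_i(\zeta_i(s))\ge\lambda'(s)\Delta^0_{ii}$ for all $s$. Since $f_i(\zeta)\ge0$,
\[
\dot\zeta_i\le d_i(\zeta_i)f_i(\zeta)\le d_i(\zeta_i)f_i(\zeta_I,m),\qquad i\in I.
\]

Start the scaled system at $x_i(0)=\zeta_i(0)$ for $i\in I$ and $x_j(0)=m_j+1$ for $j\notin I$. As in \eqref{slow}, sufficiently small constants $d_j>0$, $j\notin I$, ensure that $x_j\ge m_j$ for $t\le1$, as long as the solution exists. Then $\dot x_i\ge d_i(x_i)f_i(x_I,m)$ for $i\in I$, and Proposition~\ref{comp} gives $x_I\ge\zeta_I$. The solution escapes by time $1$, contradicting 3). \hfill$\blacksquare$

\subsection*{D. Proof of Theorem~\ref{T4}}

$1)\Rightarrow2)$: Both alternatives in Lemma~\ref{L4} are excluded by 1), so $\Omega$ contains a point above any given vector. Put $w^0=0$. For $k\ge1$, choose $w^k\in\Omega$ with $w^k\ge k\ones$ and $w^k>z$ for all $z\in\Scal(w^{k-1})$. In particular, $w^k>w^{k-1}$.

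Apply Lemma~\ref{L2} with $w=w^{k+1}$ and $c=w^{k-1}$. The limit of the curve is strictly below $w^k$. A finite initial arc $\sigma^k$ therefore leads from $w^{k+1}$ to a point $p^k\in\Omega$ with $w^{k-1}\le p^k<w^k$. Thus $p^k\le p^{k+1}\le w^{k+1}$. Since $\Omega$ is closed under $\wedge$, the arc $\sigma^k\wedge p^{k+1}$ is a nonincreasing path in $\Omega$ from $p^{k+1}$ to $p^k$.

Join these arcs, and join $p^1$ to the origin by Lemma~\ref{L2}. After reversing direction, we have a nondecreasing curve in $\Omega$ that runs from zero to infinity in every component. Lemmas~\ref{L3} and~\ref{L1} give 2).

$2)\Rightarrow3)$: Choose smooth $d_i\ge1$ with $d_i(V_i^{-1}(s))\mu(s)\ge s^2$ for $s\ge1$. Along solutions, almost everywhere, $\dot V\le-\mu(V)$, and $\dot V\le-V^2$ when $V\ge1$. Hence the origin is globally asymptotically stable, and $V(x(t))\le\max\{1,1/t\}$ for every solution.

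$3)\Rightarrow1)$: There is clearly no nonzero equilibrium. Fix $c$, and let $M>0$ bound $d_i(r)|f_i(re_i)|$ for all $i$ and $r\in[0,c_i+1]$. For $z\in\Scal(c)$, consider
\[
K=\{(t,x)\mid0\le t<1/M,\ x\ge z,\ x\ge c+(1-Mt)\ones\}.
\]
Let $(t,x)\in K$. If $x_i=c_i+1-Mt$, then $d_i(x_i)f_i(x)\ge-M$ by \eqref{axis}. If $x_i=z_i$, then $z_i>c_i$, so $f_i(x)\ge f_i(z)\ge0$. Thus Proposition~\ref{viab} applies. Since no solution escapes, some solution satisfies $x(1/(2M))\ge z$. The time $1/(2M)$ does not depend on $z$, so $\Scal(c)$ is bounded. \hfill$\blacksquare$

\end{document}
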